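# A Short Proof of the ACAP Bound for Marginal Regret under Unbiased Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tekin, Canzian and van der Schaar state that their stream mining algorithm ACAP has regret $O(F_{\max}MT^{f_1(\alpha)}\log T)$ when the marginal accuracies are $\alpha$-Hölder, where $f_1(\alpha)<1$ does not depend on the number $D$ of context types. We give a short, self-contained proof of this bound, with the original parameters, under two qualifications: regret is measured in the marginal accuracies that define the benchmark, and the recorded samples are unbiased. Both are automatic for $D=1$, and a one-line change to ACAP ensures the second for every $D$. The unqualified statement is false. For $D\ge2$ and $\alpha\le1$, no algorithm meets the bound on all instances with regret as originally defined. On an instance with large $D$, unmodified ACAP has linear regret under both definitions.**

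***Index Terms*—Stream mining, cooperative contextual bandits, adaptive partitions, marginal regret, selection bias.**

## I. Introduction

In stream mining applications such as network and health monitoring, each data item comes with a vector of contexts. A learner uses these to decide whether to apply one of its own classifiers or to pay another learner for a prediction. Learning accuracies as functions of all $D$ contexts is slow. The ACAP algorithm of Tekin, Canzian and van der Schaar [1] therefore learns the *marginal* accuracy of each action given one context at a time. For $M$ learners with at most $F_{\max}$ classifiers each, Theorem 1 of [1] bounds its regret by

$$O\big(F_{\max}MT^{f_1(\alpha)}\log T\big),\qquad f_1(\alpha)=\frac{2+\alpha+\sqrt{9\alpha^2+8\alpha}}{2+3\alpha+\sqrt{9\alpha^2+8\alpha}}. \tag{1}$$

We derive (1) from a standard concentration bound and two observations. First, one sum over the widths of the visited cells controls both the discretization error and the amount of exploration. Second, when another learner is explored for the $q$th time in a cell, each of its classifiers has already been tested there at least $q-1$ times. Its error in that call is thus of order $q^{-1/2}$, apart from discretization and a logarithm, and these errors can simply be averaged.

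We do not prove the theorem exactly as printed, because it is false for $D\ge2$. Two corrections are needed.

1. The benchmark and the suboptimality gaps of [1] use marginal accuracies, but its displayed regret uses joint accuracies. We bound the regret in marginal accuracies. For $D\ge 2$ and $\alpha\le1$, no algorithm can guarantee (1) for the joint version (Theorem 2).
2. In [1], the samples recorded for one context type are taken to reflect its marginal accuracy. This can fail, since the other types influence when those samples are taken (Theorem 3). We prove (1) for ACAP whenever the property holds, and give a one-line variant for which it always holds.

For $D=1$ neither correction changes anything, and we obtain the printed bound. The pseudocode of [1] leaves open how a called learner picks its classifier. Our upper bounds use the rule in Section IV-A, and the counterexamples do not depend on it.

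Section II discusses earlier work and Section III sets up the problem. Section IV contains the algorithm and the whole proof of the upper bound. Section V gives the counterexamples, and Section VI concludes.

## II. Related Work

The closest work is [1], which builds on the training, exploration and exploitation scheme of [2]. We know of no other analysis of ACAP. The proofs of the four lemmas in [1] are in an online appendix that was not available to us, so Table I compares our argument with the printed chain of lemmas. We use none of those lemmas.

| | [1] | This paper |
|---|---|---|
| Arms | divided into suboptimal and near-optimal | not divided |
| Exploitation loss | three separate regret bounds | one inequality per slot |
| Mistakes of called learners | a separate regret term | included in that inequality |
| Parameters | $2\alpha/p\le z<1$ | $p\ge\alpha$, $0<z<1$ |
| Unbiased sampling | taken for granted | assumed for ACAP, proved for a variant |

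TABLE I. Comparison of the two analyses.

Several of our tools are borrowed. Working on one high-probability event and cutting a sum over scales at a critical width are standard in similarity bandits [3]. Comparing the average reward of a subordinate learner with that of its best arm is familiar from tree search [4] and from corralling bandit algorithms [5]. Deciding how to explore independently of the context, so as to obtain unbiased samples, is the principle behind epoch-greedy [6]. Theorem 2 uses the classical method of random signs and Fatou's lemma for proving slow rates [7, Ch. 7].

## III. Problem Formulation

We fix one learner $i$ and omit its index where possible. Each learner $j\in\{1,\dots,M\}$ owns a nonempty set $\mathcal F_j$ of at most $F:=F_{\max}$ classifiers. Copies of a classifier held by different learners count as distinct.

### A. Data, contexts and accuracies

In slot $t$, data $s(t)$, a binary label $y(t)$ and a context vector $\boldsymbol x(t)\in[0,1]^D$ are drawn from a fixed unknown distribution, independently of the past. The label is revealed after the prediction. The joint and marginal accuracies of a classifier $f$ are

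$$\pi_f(\boldsymbol x):=\Pr(f(s)=y\mid\boldsymbol x),\qquad \pi_f^d(x^d):=\Pr(f(s)=y\mid x^d).$$

We assume the following property throughout.

*Definition 1:* **Similarity.** There are $L,\alpha>0$ such that $|\pi_f^d(x)-\pi_f^d(x')|\le L|x-x'|^\alpha$ for all $f$, all $d$ and all $x,x'\in[0,1]$.

### B. Actions and costs

An *arm* $k$ is either a classifier in $\mathcal F_i$ or another learner. It has a known cost $c_k\in[0,1]$. For a learner $j\ne i$, put $\pi_j^d:=\max_{f\in\mathcal F_j}\pi_f^d$, and put $c_f:=c_j$ for $f\in\mathcal F_j$. Let $f_t$ be the classifier, local or remote, that makes the prediction in slot $t$.

### C. The benchmark

The *marginal score* of an arm or classifier $k$ is

$$\nu_k(\boldsymbol x):=\max_d\pi_k^d(x^d)-c_k.$$

Since maxima commute, $\nu_j=\max_{f\in\mathcal F_j}\nu_f$. The benchmark of [1] selects an arm of highest score, and so uses a classifier $f^*(\boldsymbol x)\in\arg\max_f\nu_f(\boldsymbol x)$.

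### D. Two notions of regret

Write $\mu_f:=\pi_f-c_f$ and $f_t^*:=f^*(\boldsymbol x(t))$, and define

$$R(T):=\mathrm E\sum_{t=1}^T\big[\mu_{f_t^*}(\boldsymbol x(t))-\mu_{f_t}(\boldsymbol x(t))\big],\qquad 
\widetilde R(T):=\mathrm E\sum_{t=1}^T\big[\nu_{f_t^*}(\boldsymbol x(t))-\nu_{f_t}(\boldsymbol x(t))\big].$$

The *joint regret* $R$ is the regret displayed in [1], averaged over the contexts. The *marginal regret* $\widetilde R$ is the loss in the score that the benchmark maximizes, and each of its summands lies in $[0,2]$. The two coincide when $D=1$.

## IV. Learning the Marginally Best Action

### A. The ACAP algorithm

The parameters are $A,p>0$ and $z\in(0,1)$. Let $m(t):=\lfloor t^z\log t\rfloor+1$.

**Cells.** Each type $d$ has its own partition of $[0,1]$ into dyadic intervals, called *cells*, starting from the single cell $[0,1]$. The *current* cell $C^d(t)$ is the one containing $x^d(t)$. Once a cell $C$ of width $|C|$ has been current in at least $A|C|^{-p}$ slots, it is replaced by its two halves.

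**Lists.** Each cell has an *exploration list* for every arm. It also has a *training list* for every classifier of every learner $j\ne i$, kept by $j$. Lists start empty. An entry is 1 for a correct prediction and 0 otherwise, and an empty list has mean 0.

**Requests.** With the control functions of [1], a cell makes the following requests at time $t$.

- *Train $j$*, if the training lists of $j$ in the cell have total length at most $Ft^z\log t$. When this request is served, $j$ uses a classifier with a shortest list and appends the outcome to that list.
- *Explore $k$*, if the exploration list of $k$ has fewer than $m(t)$ entries and the cell does not request training of $k$. When this request is served, the outcome is appended to that list. If $k$ is a learner, it uses a classifier with the highest training mean in this cell.

**Decisions.** If some current cell has a request, ACAP serves one such request. We allow any selection rule based on the past, the current context and independent randomness. This includes the priority order in [1, Fig. 4].

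Otherwise ACAP *exploits* and records nothing. It selects an arm maximizing $\max_d\hat\pi_k^d-c_k$, where $\hat\pi_k^d$ is the exploration mean of $k$ in $C^d(t)$. A learner called in this way uses a classifier with the highest training mean over the $D$ current cells.

To state the sampling property, let $\mathcal H_t$ be the history before slot $t$. If slot $t$ appends to a list of type $d$, let $e_t$ consist of the identity of that list, $f_t$ and $x^d(t)$. Otherwise let $e_t=\emptyset$.

*Definition 2:* **Unbiased sampling.** Sampling is unbiased if, whenever $e_t\neq\emptyset$,

$$\Pr\big(f_t(s(t))=y(t)\mid\mathcal H_t,e_t\big)=\pi_{f_t}^d(x^d(t)).$$

This always holds for $D=1$, since $e_t$ then contains the whole context. For general $D$, the following change enforces it.

> **ACAP-R.** In each slot, draw a type $d_t$ uniformly and independently. If $C^{d_t}(t)$ has a request, serve its first request in a fixed order. Otherwise exploit.

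Indeed, given $\mathcal H_t$ and $d_t=d$, the record $e_t$ is a function of $x^d(t)$ alone. Conditioning on a nonempty record is therefore the same as conditioning on $x^d(t)$.

### B. Analysis of the regret

Fix $T\ge2$, and put

$$\lambda:=\sqrt{3\log T}>1,\qquad \varepsilon_C(n):=L|C|^\alpha+\lambda/\sqrt n .$$

The lemmas below apply to both algorithms. The first holds on every run.

*Lemma 1:* **Cell widths and number of entries.** For every type $d$ and every $0\le\beta\le p$,

$$\sum_{t\le T}|C^d(t)|^\beta\le(2A+3)\,T^{1-\beta/(1+p)}. \tag{2}$$

The total number of entries made by time $T$ is at most $N_T:=2(5+6/A)DMF\,m(T)\,T^{1/(1+p)}$.

*Proof:* Let $n=T^{1/(1+p)}$. Cells narrower than $1/n$ contribute at most $Tn^{-\beta}$. Each of the $2^l$ possible cells of width $2^{-l}$ is current at most $(A+1)2^{pl}$ times. The remaining cells thus contribute at most

$$(A+1)\sum_{l\ge0:\,2^l\le n}2^{(1+p-\beta)l}\le2(A+1)n^{1+p-\beta}=2(A+1)Tn^{-\beta}.$$

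This proves (2).

For $\beta=p$, every cell that has split contributes at least $A$ to (2). Hence each type has had at most $1+2(2A+3)n/A\le(5+6/A)n$ cells. A cell receives at most $m(T)$ exploration entries per arm and $Fm(T)$ training entries per other learner, so at most $2MFm(T)$ in all. ∎

*Lemma 2:* **Concentration.** Under unbiased sampling, the following event $\mathcal E$ has probability at least $1-12DMF/T$. Whenever, up to time $T$, a list in a type-$d$ cell $C$ has $n\ge1$ entries, produced by classifiers $g_1,\dots,g_n$, its mean $\hat\pi$ satisfies

$$\Big|\hat\pi-\frac1n\sum_{q=1}^n\pi_{g_q}^d(x)\Big|\le\varepsilon_C(n+1)\quad\text{for all }x\in C. \tag{3}$$

*Proof:* Number the lists in order of creation. There are at most $3DT$ cells, and hence at most $6DMFT$ lists. Fix a list number and $n\le T$. Center each entry by subtracting its conditional mean from Definition 2. Among the first $n$ entries of this list, let $n_t$ be the number made by time $t$, and let $S_t$ be their centered sum.

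Hoeffding's lemma [8] states that $\mathrm Ee^{\theta\xi}\le e^{\theta^2/8}$ for real $\theta$ if $\xi$ has mean zero and lies in an interval of length 1. So $\exp(\theta S_t-\theta^2n_t/8)$ is a supermartingale. Markov's inequality with $\theta=\pm4\lambda/\sqrt{n+1}$ gives

$$\Pr\big(n_T=n,\ |S_T|/n>\lambda/\sqrt{n+1}\big)\le2e^{-2n\lambda^2/(n+1)}\le2T^{-3}.$$

Take a union bound over the lists and over $n$. Replacing the context of each entry by $x$ changes its mean by at most $L|C|^\alpha$, which gives (3). ∎

The next lemma treats local classifiers and other learners together.

*Lemma 3:* **Accuracy of a cell without requests.** Suppose that $\mathcal E$ holds and that a type-$d$ cell $C$ has no request at time $t\le T$. Let $x\in C$. Then the training mean of each classifier $f$ is within $\varepsilon_C(m(t))$ of $\pi_f^d(x)$, and the exploration mean of each arm $k$ is within $5\varepsilon_C(m(t))$ of $\pi_k^d(x)$.

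*Proof:* Consider any time $\tau\le t$ in the life of $C$ at which it does not request training of $j$. The training lists of $j$ have total length above $F(m(\tau)-1)$, and their lengths differ by at most one. Each therefore has at least $m(\tau)-1$ entries. By (3), each training mean has error at most $\varepsilon_C(m(\tau))$. This also holds for an empty list, since then $m(\tau)=1$ and $\lambda>1$. Taking $\tau=t$ proves the first claim.

The exploration list of $k$ has $n\ge m(t)$ entries. If $k$ is a learner, the $q$th entry was made at a time $\tau$ as above, with $m(\tau)\ge q$. The classifier $g_q$ that produced it had the highest training mean at that time, so

$$0\le\pi_k^d(x)-\pi_{g_q}^d(x)\le2\varepsilon_C(q).$$

This is trivially true if $k$ is a local classifier. By (3) and $\sum_{q\le n}q^{-1/2}\le2\sqrt n$, the error of the exploration mean is at most

$$\varepsilon_C(n+1)+\frac2n\sum_{q=1}^n\varepsilon_C(q)\le5\varepsilon_C(n)\le5\varepsilon_C(m(t)).\qquad∎$$

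*Theorem 1:* Assume similarity, and let $A>0$, $p\ge\alpha$ and $0<z<1$. Consider either ACAP when its sampling is unbiased, with $\rho:=1$, or ACAP-R with no further assumption, with $\rho:=D$. Then for all $T\ge2$,

$$\widetilde R(T)\le2\rho N_T+12(2A+3)DL\,T^{1-\frac{\alpha}{1+p}}+36\lambda\,T^{1-\frac z2}+24DMF. \tag{4}$$

In particular, the parameters $p=(3\alpha+\sqrt{9\alpha^2+8\alpha})/2$ and $z=2\alpha/p$ of [1] give

$$\widetilde R(T)=O\big(F_{\max}MT^{f_1(\alpha)}\log T\big),$$

with a constant depending only on $A$, $L$ and $D$.

*Proof:* Call a slot *pending* if some current cell has a request. Given the past and the context, a pending slot produces an entry with probability at least $1/\rho$. By Lemma 1, pending slots contribute at most $2\rho N_T$ to $\widetilde R(T)$. By Lemma 2, the failure of $\mathcal E$ contributes at most $24DMF$.

Every slot that is not pending is an exploitation slot. Let $\delta_t:=\max_d\varepsilon_{C^d(t)}(m(t))$. On $\mathcal E$, Lemma 3 shows that the score of every arm is estimated within $5\delta_t$, so the choice of arm loses at most $10\delta_t$. A called learner estimates the scores of its classifiers within $\delta_t$, so its choice loses at most $2\delta_t$ more. The loss in the slot is therefore at most

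$$12\delta_t\le12L\sum_d|C^d(t)|^\alpha+12\lambda/\sqrt{m(t)}.$$

Sum the first term using (2) with $\beta=\alpha$. For the second, $m(t)\ge t^z/2$ gives $\sum_{t\le T}m(t)^{-1/2}\le3T^{1-z/2}$. This proves (4).

The parameters of [1] satisfy $p^2=3\alpha p+2\alpha$. Hence $p>3\alpha$, $z<1$, and

$$z+\frac1{1+p}=1-\frac\alpha{1+p}=f_1(\alpha)>1-\frac\alpha p=1-\frac z2 .$$

Every term of (4) is thus of the stated order. ∎

When $D=1$, sampling is unbiased and $R=\widetilde R$, so Theorem 1 gives the printed bound for unmodified ACAP.

The proof does not need the condition $z\ge2\alpha/p$ of [1]. Under the hypotheses of Theorem 1 we may therefore take $p=3\alpha$ and $z=2\alpha/(1+3\alpha)$, which gives

$$\widetilde R(T)=O\big(F_{\max}MT^{(1+2\alpha)/(1+3\alpha)}\log T\big).$$

This exponent is smaller than $f_1(\alpha)$. For $\alpha=1$ it is $3/4$ instead of about $0.781$. It equals the one-dimensional exponent obtained in [2] with a uniform partition tuned to the horizon.

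## V. Counterexamples

This section shows that neither qualification in Theorem 1 can simply be removed. It is not used in the proof of that theorem. Both examples have one learner and two classifiers, and in both the benchmark is also optimal for the joint accuracies.

### A. The joint regret

*Theorem 2:* Let $D\ge2$. For every learning algorithm there is an instance with 4-Lipschitz marginal accuracies on which

$$R(T)\ge\frac{T}{9\log_2(T+2)}$$

for infinitely many $T$. This instance satisfies Definition 1 for every $\alpha\le1$.

*Proof:* We take $D=2$, since further types can repeat the second. The data are constant, and the classifiers are the constant predictions 0 and 1, both free. Below, $\pi$ without indices is the usual constant.

The weights $w_n:=1/\log_2(n+1)-1/\log_2(n+2)$, $n\ge1$, decrease and sum to 1. Cut $[0,1)$ into consecutive intervals $I_n$ of length $w_n$, and parametrize each affinely by an angle in $[0,2\pi)$. Fix signs $\sigma_n\in\{\pm1\}$.

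Independently draw an index $n$ with probability $w_n$, a uniform angle $\theta$ and a uniform sign $\omega$. Let $x^1$ and $x^2$ be the points of $I_n$ with angles $\phi_1=\theta-\omega w_n$ and $\phi_2=\theta+\omega w_n$ modulo $2\pi$. The context determines $(n,\theta,\omega)$. Set

$$\Pr(y=1\mid\boldsymbol x)=\tfrac12+\eta,\qquad\eta:=\tfrac12\sigma_n\omega\cos\theta .$$

Given either coordinate, $\omega$ is still uniform. Averaging over it gives

$$h_1:=\mathrm E[\eta\mid x^1]=-\tfrac12\sigma_n\sin w_n\sin\phi_1,\qquad h_2:=\mathrm E[\eta\mid x^2]=\tfrac12\sigma_n\sin w_n\sin\phi_2 .$$

These functions vanish at the endpoints of each $I_n$, and their slopes are at most $\pi$ in absolute value. With $h_d(1):=0$, the marginal accuracies $\frac12\pm h_d$ are thus 4-Lipschitz on $[0,1]$.

The score of prediction 1 minus that of prediction 0 is

$$\max(h_1,h_2)+\min(h_1,h_2)=h_1+h_2=2\eta\sin^2w_n .$$

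So the benchmark predicts the more likely label, and any deviation from it loses $2|\eta|\in[0,1]$.

Let $W_T:=\sum_{n>T}w_n=1/\log_2(T+2)$. Let $V_T(\sigma)$ be the part of $R(T)$ incurred in slots with index $n>T$, divided by $TW_T$. Then $0\le V_T\le1$ and $R(T)\ge TW_TV_T$.

Now make the signs $\sigma_n$ independent and uniform. At the first visit to $I_n$ the prediction is independent of $\sigma_n$, so the mean loss is $\mathrm E|\eta|=1/\pi$. For $n>T$ we have $w_n\le1/(T+1)$, so $I_n$ is unvisited before a given slot $t\le T$ with probability at least $1/e$. Hence $\mathrm E_\sigma V_T\ge1/(e\pi)$.

Fatou's lemma applied to $1-V_T$ gives $\mathrm E_\sigma\limsup_TV_T\ge1/(e\pi)>1/9$. Some fixed $\sigma$ therefore has $V_T>1/9$ infinitely often. ∎

### B. Biased sampling

In the next example, one context is shared by $D$ cells. Each of its arrivals can supply a sample to only one of them, so it is underrepresented in their lists. We make no attempt to minimize $D$.

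*Theorem 3:* Let $D=10^6$ and $\alpha=1$. There is an instance satisfying Definition 1 on which unmodified ACAP, with the parameters of [1], any $A>0$ and any rule for selecting among requests, has $R(T)=\Omega(T)$ and $\widetilde R(T)=\Omega(T)$.

*Proof:* The context is uniform on $D+1$ points: $o=(0,\dots,0)$, and the points $v_d$ that have 0 in coordinate $d$ and 1 elsewhere. The data equal the context, and the label is 1. Classifier $g$ is always correct and costs $2/5$. Classifier $f$ is free and is wrong exactly at $o$. We may take $\pi_f^d(x)=(1+x)/2$.

Under both criteria, $f$ is best at each $v_d$ and $g$ is best at $o$. Choosing $f$ at $o$ loses at least $1/10$. It suffices to show that this happens $\Omega(T)$ times in expectation.

After the first split, only the $2D$ cells containing 0 or 1 are visited, and we consider only their $4D$ lists. Let $C_d$ be the type-$d$ cell containing 0.

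*Step 1: Windows without splits.* By the strong law of large numbers, there is $c>0$ such that, almost surely and for each type, the cell $[0,2^{-l}]$ is created at time $(c+o(1))2^{pl}$. Since $pz=2$, we can fix $a:=3^{1/z}<b<2^p$ and $c<c'<c2^p/b$. Put $u:=c'2^{pl}$ and let $l\to\infty$. With probability tending to 1, no $C_d$ splits in the window $[u,bu]$.

*Step 2: Most rounds add one entry to each list.* A *round* is a maximal run of slots on which $m$ is constant. In the window, rounds have length $\Theta(u/m(u))$, and $m$ rises by one between rounds. Call a round *settled* if it contains no split and all $4D$ lists have $m$ entries at its end.

In an unsettled round without a split, some list is short throughout, so each slot produces an entry with conditional probability at least $1/(D+1)$. By Lemma 1, only $o(u)$ entries are made by time $bu$. The expected number of slots that begin with a short list is thus $o(u)$. There are also only $O(\log u)$ splits. Hence the expected number of unsettled rounds in the window is $o(m(u))$.

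Call a round *regular* if it and its predecessor are settled. A regular round adds exactly one entry to each list.

*Step 3: Few of these entries come from $o$.* Follow a round with a settled predecessor until it ends or a split occurs. At most $4D$ entries are made. While at least $\sqrt D$ of the cells $C_d$ have requests, at least $\sqrt D$ of the points $v_d$ would trigger an entry, and each is as likely as $o$. The expected number of entries made at $o$ in this stage is therefore at most $4D/\sqrt D$.

Afterwards, the cells $C_d$ lack fewer than $2\sqrt D$ entries, and only they can receive entries at $o$. The expected total made at $o$ is thus at most $6\sqrt D=0.006D$.

*Step 4: The estimates are wrong.* Fix $t\in[au,bu]$. Let $Z_t$ count the zeros, that is, the entries made at $o$, in the lists of $f$ in $C_1,\dots,C_D$ just before slot $t$. Each list has at most $m(t)$ entries. Since $a^z=3$, the interval $[u,t)$ contains between $(2/3-o(1))m(t)$ and $m(t)$ complete rounds. Count every entry made outside the regular rounds of this interval as a zero. Steps 1–3 then give, uniformly in $t$ and for large $l$,

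$$\mathrm EZ_t\le\big(\tfrac13+0.006+o(1)\big)Dm(t)\le0.36\,Dm(t).$$

By Markov's inequality, $Z_t<0.4Dm(t)$ with probability at least $0.1$. Independently, $\boldsymbol x(t)=o$ with probability $1/(D+1)$. If both events occur and ACAP exploits, each of these $D$ lists has exactly $m(t)$ entries, and one has mean above $3/5$. ACAP then chooses $f$.

All but $o(u)$ slots up to time $bu$ are exploitation slots. The expected number of these mistakes is therefore at least $0.1(b-a)u/(D+1)-o(u)$. Since $u$ runs through a geometric sequence and both regrets are nondecreasing on this instance, both are $\Omega(T)$. ∎

## VI. Conclusion

For marginal regret under unbiased sampling, the bound of [1] follows from one counting inequality, one concentration bound and an average over the successive calls to each learner. This gives the printed bound when $D=1$, and the marginal bound for ACAP-R in every dimension. Retuning the parameters also lowers the exponent. The counterexamples show that the printed statement fails for $D\ge2$, and that changing the definition of regret alone does not repair it in every dimension.
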